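# The Price of Loss Tolerance in Distributed Mean Estimation: EDEN Is Optimal Exactly Up to One Bit per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

EDEN compresses a vector to $b$ bits per coordinate and tolerates the loss of coordinates. If a fraction $p$ of them arrives, its unbiased estimate has normalized error $1/(p\gamma_b)-1$ for an explicit constant $\gamma_b$. A sender that knows $p$ can do considerably better. For $b\le1$, the gap approaches a factor of $\pi\ln2\approx2.18$ under heavy loss.

We ask how much of this gap can be closed when $p$ is unknown, allowing arbitrary encoders and decoders. For $b\le1$, none of it can. A scheme that matches EDEN to leading order under heavy loss cannot beat it at any loss rate, including zero. More generally, under heavy loss, coding across packets of bounded size gains nothing over the best single-packet quantizer.

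The threshold is sharp. For every $b>1$, we construct a scheme that beats EDEN at all loss rates simultaneously. As $b\to\infty$, EDEN's form of guarantee is achievable with the rate-distortion constant.

## 1 Introduction

In Distributed Mean Estimation (DME), a receiver averages high-dimensional vectors that reach it in compressed form. When the individual estimates are independent and unbiased, the error of the average is determined by their normalized mean squared errors ($\mathit{vNMSE}$).

Suresh et al. (2017) proposed quantizing after a random rotation. DRIVE (Vargaftik et al., 2021) sends the signs of the rotated coordinates. EDEN (Vargaftik et al., 2022) extends DRIVE to any budget $b$, using Lloyd-Max quantizers above one bit and sparsification below. It also withstands an oblivious adversary who erases coordinates. By its Lemmas 4.1 and 4.3, for every constant surviving fraction $p\in(0,1]$,

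$$\mathit{vNMSE}\le\frac1{p\,\gamma_b}-1+o(1).\tag{1}$$

Here $\gamma_b=2b/\pi$ for $b\le1$. For integer $b$, $1-\gamma_b$ is the error of the $b$-bit Lloyd-Max quantizer on $\mathcal N(0,1)$, and $\gamma_b$ is linear between integers.

The lower bounds used for EDEN and for later rotation-based quantizers (Zandieh et al., 2025; Ann et al., 2026) come from rate-distortion theory. Under loss, this argument gives $\mathit{vNMSE}\ge1/(4^{bp}-1)$. It cannot be strengthened for a single known $p$, since the sender can combine a vector quantizer with an erasure code. Any better bound must therefore treat several loss rates together.

Two lines of work do so. Multiple-description bounds (Ozarow, 1980; Wang & Viswanath, 2009; Tian et al., 2009) concern a fixed number of packets whose length grows with the dimension. Such bounds cannot yield EDEN's constant, because at a low total rate long packets can be nearly rate-distortion optimal for every received subset (Østergaard et al., 2020). Broadcast converses (Reznic et al., 2006; Tan et al., 2013; Kochman et al., 2020) trade off the distortions over two channels. Closest to our question, Roozbehani & Polyanskiy (2019) study graceful degradation of a binary source under bit erasures, giving majority-based codes and two-point converses. To our knowledge, none of these results identifies an optimal error curve for a Gaussian or spherical source under bit erasures.

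In this work, we show that (1) can be improved, in EDEN's own packet format, **if and only if $b>1$**. For $b\le1$, EDEN's error curve is thus Pareto optimal, although it is rate-distortion optimal at no loss rate.

## 2 The Lower Bound

### 2.1 Preliminaries

The sender holds a unit vector $x\in\mathbb R^d$, with the norm sent separately as in EDEN. Using private and shared randomness, it produces $N=(\beta+o(1))d$ *packets* $M_1,\dots,M_N$, each taking at most $L$ values. It may also send a *header* of $o(d)$ bits that always arrives. The constants $\beta>0$ and $L\ge2$ are fixed as $d\to\infty$. The receiver sees the shared randomness, the header, a mask $T\subseteq[N]$ and the packets $M_T$, and outputs $\hat x$. Computation is unrestricted.

Let $v_d(p)$ be the supremum of $\mathbb E\|\hat x-x\|^2$ over unit $x$ and fixed masks of size $\lfloor pN\rfloor$. Set $v_d(p)=\infty$ if any of these estimates is biased. The *profile* and the *efficiency* of a scheme are

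$$v(p)=\limsup_{d\to\infty}v_d(p),\qquad e(p)=\frac1{\beta p\,(1+v(p))}.$$

*EDEN's format* for $b\le1$ consists of $\lfloor bd\rfloor$ one-bit packets. There, (1) corresponds to $e(p)=2/\pi$ for all $p$. For $b>1$, the format has $d$ packets. A fraction $b-\lfloor b\rfloor$ of them, chosen by shared randomness, has $\lfloor b\rfloor+1$ bits, and the others have $\lfloor b\rfloor$ bits.

The *gain* of an observation $U$ about a random vector $Z$ is the variance it explains:

$$\mathcal G(Z;U)=\mathbb E\big\|\mathbb E[Z\mid U]-\mathbb EZ\big\|^2 .$$

The largest gain of a single packet about a standard Gaussian vector is (Lemma B.1)

$$G_L=\max_{c_1,\dots,c_L\in\mathbb R^{L-1}}\mathbb E\max_m\big(2\langle z,c_m\rangle-\|c_m\|^2\big),\qquad z\sim\mathcal N(0,I_{L-1}).$$

In particular, $G_2=2/\pi$. Jointly coded packets can do better: for a small known $p$, their gain per received packet approaches $2\ln L$.

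### 2.2 Heavy Loss

Our first result says that the benefit of joint coding cannot persist over many scales of $p$. Its proof appears in Appendix B.

**Theorem 2.1.** *Every scheme satisfies*

$$\limsup_{p\to0}e(p)\le G_L .$$

*Moreover, there is $C_L$, depending only on $L$, such that for all $\varepsilon\in(0,1]$,*

$$\int_0^1\big(e(p)-G_L-\varepsilon\big)_+\,\frac{dp}p\le C_L\,\varepsilon^{-4}.\tag{2}$$

*If $\beta(L-1)\le1$, some scheme has $e(p)=G_L$ for all $p$.*

The dimension tends to infinity first. The theorem therefore concerns only masks with linearly many packets, and does not follow from considering a single surviving packet.

**Example 1.** Gou & Long (2026) proved that $G_3=27/(8\pi)$. With ternary packets and $\beta\le1/2$, the optimal error as $p\to0$ is therefore $(1+o(1))\,8\pi/(27\beta p)$.

### 2.3 EDEN's Optimality

For one-bit packets, efficiency under heavy loss constrains the entire profile. Let $\eta(u)$ be the binary entropy of $\min\{u,1/2\}$, in nats.

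**Theorem 2.2.** *Let $L=2$ and $\theta=\frac2\pi-\limsup_{p\to0}e(p)$. Then for all $p\in(0,1]$,*

$$\frac1{1+v(p)}\le\frac{2\beta p}\pi+2\beta\,\eta\big(3\sqrt\theta\big).$$

The proof is in Appendix B. The case $\theta=0$ gives the following.

**Corollary 2.3.** *Let $b\le1$. Suppose a scheme in EDEN's format has $v(p)\le(1+o(1))\frac\pi{2bp}$ along some sequence $p\to0$. Then*

$$v(p)\ge\frac\pi{2bp}-1\qquad\text{for every }p\in(0,1].$$

**Example 2.** With $b=1$ and no loss, the optimal $\mathit{vNMSE}$ is $1/3$. For schemes as tolerant of heavy loss as EDEN, it is exactly $\pi/2-1\approx0.571$.

Both theorems also hold for biased schemes, with $1/(1+v)$ replaced by one minus the normalized error.

### 2.4 Proof Overview

Take a Gaussian input and reveal its packets in random order. After $r$ packets, the posterior is within squared transport distance $O(r)$ of the prior. If the input were still Gaussian, the next packet could gain at most $G_L$. To gain more, it must exploit the deviation from Gaussianity.

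That deviation is shared by all $N-r\gg r$ unrevealed packets. A typical one can exploit it only if these packets are correlated. Revealing a packet uses up such correlation, and the total available is bounded. This is the pinning argument of Montanari (2008), Barak et al. (2011) and Raghavendra & Tan (2012).

Rare packet values and directions of large posterior variance need separate treatment. We control both by also revealing a very noisy copy of the input, as in Ozarow (1980), and analyze it by stochastic localization (Eldan, 2013).

For Theorem 2.2, near-equality forces most bits to be close to signs of linear functionals of a Gaussian vector. Conditioning on such signs restricts that vector to a convex set, where no further bit gains more than $2/\pi$.

## 3 Improving on EDEN

The proofs for this section appear in Appendix C.

### 3.1 Block Codes

A *block code* maps $z\sim\mathcal N(0,I_n)$ to a fixed number of packets. Its gain $\Gamma(p)$ is the gain about $z$ when each packet arrives independently with probability $p$. Rotating and rescaling, as in DRIVE and EDEN, turns block codes into schemes.

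**Lemma 3.1.** *Fix finitely many block codes with positive gains $\Gamma_j$. Take $(a_j+o(1))d$ copies of the $j$th, using at most $d$ coordinates in total. There is a scheme that sends these packets in a shared random order, has no header, and satisfies $1/(1+v(p))=\sum_ja_j\Gamma_j(p)$ for all $p\in(0,1]$.*

### 3.2 Super-Bit Budgets

**Theorem 3.2.** *For every $b>1$, there are $\gamma>\gamma_b$ and a scheme in EDEN's format with $v(p)\le\frac1{p\gamma}-1$ for all $p\in(0,1]$.*

The scheme slightly moves each quantizer's central threshold according to other coordinates, in the spirit of information embedding (Chen & Wornell, 2001). With at least four levels, the two values adjacent to this threshold are close enough for the move to pay off. We combine perturbations that help at different loss rates, with weights that make their relative benefit independent of $p$.

This improvement is small. For large budgets, much more is possible. EDEN has $1-\gamma_b\sim\frac{\pi\sqrt3}2\,4^{-b}$, and the whole factor $\frac{\pi\sqrt3}2\approx2.72$ can be removed.

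**Theorem 3.3.** *Let $\gamma_b^*$ be the supremum of the $\gamma$ for which a scheme in EDEN's format has $v(p)\le\frac1{p\gamma}-1$ for all $p\in(0,1]$. As $b\to\infty$ through the integers, $1-\gamma_b^*=(1+o(1))\,4^{-b}$.*

### 3.3 Bounded Loss

The heavy-loss hypothesis of Corollary 2.3 is necessary.

**Theorem 3.4.** *Let $b\le1$ and $p_0\in(0,1/2]$. Let $e^*(p_0)$ be the supremum of $\inf_{p\ge p_0}e(p)$ over schemes in EDEN's format. For absolute constants $c,C>0$,*

$$\frac{c\,p_0}{\ln(1/p_0)}\le e^*(p_0)-\frac2\pi\le\frac C{(\ln(1/p_0))^{1/5}} .$$

## 4 Conclusions

Up to one bit per coordinate, EDEN's gap to the rate-distortion bound is exactly the price of its loss guarantee. Above one bit, part of the gap can always be recovered, and asymptotically all of it.

Our lower bounds are asymptotic and concern a single sender with packets of bounded size. They do not cover correlated senders or packets that grow with the dimension. The true rate in Theorem 3.4 and the value of $\gamma_b^*$ for fixed $b>1$ remain open.

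## Appendix A: Known Results

We use four published results. Entropies are in nats, $\varphi$ is the standard normal density, and $\varphi_0=\varphi(0)$.

**(F1) Talagrand (1996).** Every law $\nu$ on $\mathbb R^d$ satisfies $W_2^2(\nu,\mathcal N(0,I))\le2D_{\rm KL}(\nu\,\|\,\mathcal N(0,I))$.

**(F2) Hargé (2004).** Let $z$ be standard Gaussian, and let $Z$ be $z$ conditioned on a convex set of positive measure. Then $\mathbb Ef(Z-\mathbb EZ)\le\mathbb Ef(z)$ for every convex $f$.

**(F3) The filtering equation (Fujisaki et al., 1972).** Let $B$ be a Brownian motion independent of $(U,X,O)$, where the scalar $U$ and the vector $X$ have finite fourth moments. Let $Y_t=tX+B_t$ and $\mathcal F_t=\sigma(O,Y_{[0,t]})$. Then $\mathbb E[U\mid\mathcal F_t]$ is a continuous martingale with quadratic variation $\int_0^t\|\operatorname{Cov}(U,X\mid\mathcal F_u)\|^2du$.

**(F4) Zador's theorem (Graf & Luschgy, 2000).** For a density $f$ on $\mathbb R^n$ with a finite third moment, the least squared error of a $k$-point quantizer is $(J_n+o(1))\,\|f\|_{n/(n+2)}\,k^{-2/n}$ as $k\to\infty$. The constants satisfy $J_n/n\to1/(2\pi e)$.

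## Appendix B: Lower Bound Proofs

We set up the argument in §B.1, prove the theorems in §B.2, and prove the lemmas in §B.3.

### B.1 Setup

**A Gaussian input.** Let $X\sim\mathcal N(0,I_d)$ and run the scheme on $x=X/\|X\|$. Let $W$ consist of the shared randomness and the header, so that $I(X;W)\le h=o(d)$.

Take an independent uniform ordering $i_1,\dots,i_N$ of $[N]$, and define

$$O_r=\big(W,(i_k,M_{i_k})_{k\le r}\big),\qquad \mathcal J_r=[N]\setminus\{i_1,\dots,i_r\},$$

$$g(r)=\mathcal G(X;O_r),\qquad K_r=h+(r+1)\ln L .$$

Then $I(X;O_r)\le K_r$, and $g(r)$ is the average of $\mathcal G(X;W,M_T)$ over $|T|=r$.

An unbiased estimate has $\mathbb E\langle X,\hat x\rangle=\mathbb E\|X\|$ and $\mathbb E\|\hat x\|^2\le1+v_d(p)$. By Cauchy–Schwarz, $g(\lfloor pN\rfloor)\ge(\mathbb E\|X\|)^2/(1+v_d(p))$. Since $(\mathbb E\|X\|)^2\ge d-1$,

$$e(p)\le\liminf_{d\to\infty}\frac{g(\lfloor pN\rfloor)}{pN}.\tag{3}$$

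This is our only use of the scheme's accuracy. For a biased scheme with error $D$, the estimate $\mathbb E\|X\|\cdot\hat x$ shows that the gain is at least $(d-1)(1-D)$ when $D\le 1$, because $\|X\|$ is independent of $(x,\hat x)$. This justifies the remark at the end of §2.3.

**A noisy copy.** Fix $\varepsilon\in(0,1]$ and an independent Brownian motion $B$. For $t\in[0,\varepsilon]$, let

$$Y_t=tX+B_t,\qquad Z_t=\frac{X-B_t}{\sqrt{1+t}}=\sqrt{1+t}\,X-\frac{Y_t}{\sqrt{1+t}},\qquad\mathcal F_{r,t}=\sigma(O_r,Y_{[0,t]}).$$

Computing covariances shows that $Z_t$ is standard Gaussian and independent of $Y_{[0,t]}$. Since $B$ is independent of everything else,

$$\mathcal G(Z_t;W,M_T)=\frac{\mathcal G(X;W,M_T)}{1+t},\qquad g_t(r):=\mathcal G(Z_t;\mathcal F_{r,t})\ge\frac{g(r)}{1+t}.\tag{4}$$

**A coupled Gaussian.** We have

$$I(Z_t;\mathcal F_{r,t})=I(X;O_r\mid Y_{[0,t]})\le I(X;O_r)\le K_r .$$

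Given $\mathcal F_{r,t}$, couple $Z_t$ optimally to a standard Gaussian $Z'_{r,t}$. Then $Z'_{r,t}$ is independent of $\mathcal F_{r,t}$, so Jensen's inequality and (F1) give

$$g_t(r)\le\mathbb E\|Z_t-Z'_{r,t}\|^2\le2K_r.\tag{5}$$

Write $\mathcal G(\,\cdot\,;\cdot\mid\mathcal F)$ for the gain under the conditional law, and set

$$\Delta_{r,t}=\mathbb E\operatorname*{avg}_{i\in\mathcal J_r}\mathcal G(Z'_{r,t};M_i\mid\mathcal F_{r,t}),\qquad\Delta^*(s)=\sup_{r<s,\ t\le\varepsilon}\Delta_{r,t}.$$

**Lemma B.1.** *Let $Z$ be a standard Gaussian conditioned on a convex set of positive measure. Let $U$ be jointly distributed with $Z$ and take finitely many values. Then $\mathcal G(Z;U)\le2H(U)$. If $U$ takes at most $L$ values, then also $\mathcal G(Z;U)\le G_L$.*

In particular, $\Delta^*(s)\le G_L\le2\ln L$.

**Lemma B.2.** *Let $Z$ be standard Gaussian, let $U\in\{\pm1\}$, and put $\delta=\frac2\pi-\mathcal G(Z;U)$. Then $\delta\ge0$ and $\mathbb P(U\ne\operatorname{sign}\langle u,Z\rangle)\le3\sqrt\delta$. Here $u$ is the direction of $\mathbb E[UZ]$, or any unit vector if $\mathbb E[UZ]=0$.*

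**Lemma B.3.** *Let $c_L=6\ln L+8L+12$. There are $\mu_r\ge0$, for $0\le r<\lfloor N/2\rfloor$, with $\sum_r\mu_r\le3(L+1)\varepsilon^{-4}$, such that for all $1\le s\le N/2$,*

$$g(s)\le s\big(\Delta^*(s)+c_L\varepsilon\big)+4K_0+\sum_{r<s}K_r\mu_r .$$

### B.2 Theorem Proofs

**Proof of Theorem 2.1.** The measures $\ln L\cdot\sum_r\mu_r\delta_{r/N}$ on $[0,1/2]$ have mass $O_L(\varepsilon^{-4})$. Pass to a subsequence of dimensions along which they converge weakly to a measure $\mu$, and let

$$\rho(p)=\frac1p\int_{[0,p]}u\,d\mu(u).$$

The function $u\mathbf 1\{u\le p\}$ is upper semicontinuous, and $K_0=o(N)$. Hence (3) and Lemma B.3 give, along this subsequence,

$$e(p)\le\liminf_d\Delta^*(\lfloor pN\rfloor)+c_L\varepsilon+\rho(p)\qquad(0<p\le1/2).\tag{6}$$

By dominated convergence, $\rho(p)\to0$ as $p\to0$. Thus $\limsup_{p\to0}e(p)\le G_L+c_L\varepsilon$ for every $\varepsilon$, which is the first claim.

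By Fubini's theorem, $\int_0^{1/2}\rho(p)\,dp/p\le\mu([0,1/2])$. For $p>1/2$, (3) and (5) with $t=0$ give $e(p)\le2\ln L$. Replacing $\varepsilon$ by $\varepsilon/c_L$ proves (2).

For the last claim, apply Lemma 3.1 to an optimal $L$-point quantizer in $\mathbb R^{L-1}$. It sends one packet and has gain $pG_L$. ∎

**Proof of Theorem 2.2.** Identify the packet values with $\pm1$. Fix $\varepsilon$ and the subsequence above. Choose $p_1\le\varepsilon/2$ with $e(p_1)\ge\frac2\pi-\theta-\varepsilon$ and $\rho(p_1)\le\varepsilon$. By (6), for all large $d$ in the subsequence, there are $r<p_1N$ and $t\le\varepsilon$ with

$$\Delta_{r,t}\ge\tfrac2\pi-\theta',\qquad\theta'=\theta+(c_2+3)\varepsilon .$$

Write $\mathcal F=\mathcal F_{r,t}$ and $Z'=Z'_{r,t}$.

For $i\in\mathcal J_r$, apply Lemma B.2 to $(Z',M_i)$ conditionally on $\mathcal F$. It gives an $\mathcal F$-measurable unit vector $u_i$, and we set $\sigma_i=\operatorname{sign}\langle u_i,Z'\rangle$. For $i\notin\mathcal J_r$, set $\sigma_i=M_i$, which is known given $\mathcal F$.

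Let $E_i=\mathbf 1\{M_i\ne\sigma_i\}$. By Jensen's inequality, $\frac1N\sum_i\mathbb P(E_i=1)\le3\sqrt{\theta'}$. Hence $H(E_1,\dots,E_N)\le N\eta(3\sqrt{\theta'})$.

Fix any mask $T$. Reveal $\mathcal F$, then the $\sigma_i$ for $i\in T$ one at a time, and finally $(E_1,\dots,E_N)$. The first step has no gain about $Z'$. Before each later step, the conditional law of $Z'$ is a standard Gaussian restricted to an intersection of halfspaces. Successive gains add, and the revealed variables determine $(W,M_T)$. Lemma B.1 therefore gives

$$\mathcal G(Z';W,M_T)\le\tfrac2\pi|T|+2N\eta(3\sqrt{\theta'}).$$

Conditional expectation is a contraction in $L^2$, so (4) and (5) yield

$$\sqrt{\frac{\mathcal G(X;W,M_T)}{1+\varepsilon}}\le\sqrt{2K_r}+\sqrt{\tfrac2\pi|T|+2N\eta(3\sqrt{\theta'})}.$$

Take $|T|=\lfloor pN\rfloor$ and note that $K_r\le(\varepsilon+o(1))N$. By (3),

$$\sqrt{\frac{p\,e(p)}{1+\varepsilon}}\le\sqrt{2\varepsilon}+\sqrt{\tfrac{2p}\pi+2\eta(3\sqrt{\theta'})}.$$

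Letting $\varepsilon\to0$ proves the theorem. ∎

### B.3 Lemma Proofs

**Proof of Lemma B.1.** Let $\bar Z=Z-\mathbb EZ$. For each value $m$ with probability $P_m>0$, let $c_m=\mathbb E[\bar Z\mid U=m]$. The gain is $\sum_mP_m\|c_m\|^2$. Jensen's inequality and (F2) give

$$P_me^{\|c_m\|^2}\le\mathbb Ee^{\langle c_m,\bar Z\rangle}\le e^{\|c_m\|^2/2},\qquad\text{so}\qquad\|c_m\|^2\le2\ln(1/P_m).\tag{7}$$

This proves the first bound. The gain also equals

$$\mathbb E\big[2\langle\bar Z,c_U\rangle-\|c_U\|^2\big]\le\mathbb E\max_m\big(2\langle\bar Z,c_m\rangle-\|c_m\|^2\big).$$

The maximum is convex in $\bar Z$, so (F2) lets us replace $\bar Z$ by a standard Gaussian. Since $\sum_mP_mc_m=0$, the $c_m$ span at most $L-1$ dimensions. The expectation is thus at most $G_L$. ∎

**Proof of Lemma B.2.** The claim is trivial for constant $U$. Otherwise, let $y=(\mathbb EU)^2$ and $a=\|\mathbb E[UZ]\|$, so that the gain is $a^2/(1-y)$. Let $\alpha=(1-\sqrt y)/2$ be the probability of the rarer value. We first show that $\delta\ge0.08y$.

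*Case $y\le0.6$.* Let $\psi=\varphi\circ\Phi^{-1}$, where $\Phi$ is the normal distribution function. Among events of a given probability, a half-line maximizes the integral of a standard normal variable. Hence $a\le2\psi(\alpha)$. Since $\psi'(1/2)=0$ and $\psi''=-1/\psi\le-\sqrt{2\pi}$, we get $a\le\sqrt{2/\pi}\,(1-\pi y/4)$. On $[0,0.6]$ we have $(1-\pi y/4)^2\le(1-y)(1-y/2)$. Thus $\delta\ge y/\pi$.

*Case $y>0.6$.* Here $\alpha<0.113$. If $c$ is the centroid of the rarer value, the gain is $\alpha\|c\|^2/(1-\alpha)$. By (7), this is at most $2\alpha\ln(1/\alpha)/(1-\alpha)<0.556$. Thus $\delta>0.08$.

It follows that

$$\tfrac2\pi-a^2=\delta+y\,\mathcal G(Z;U)\le9\delta .$$

Let $z=\langle u,Z\rangle$ and $\kappa=\mathbb P(U\ne\operatorname{sign}z)$. The density of $|z|$ is at most $\sqrt{2/\pi}$, so

$$\sqrt{2/\pi}-a=2\,\mathbb E\big[|z|\,\mathbf 1\{U\ne\operatorname{sign}z\}\big]\ge\kappa^2\big/\sqrt{2/\pi}.$$

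Therefore $\kappa^2\le\frac2\pi-a\sqrt{2/\pi}\le\frac2\pi-a^2\le9\delta$. ∎

**Proof of Lemma B.3.** For fixed $r$ and $t$, abbreviate $\mathcal F=\mathcal F_{r,t}$, $Z=Z_t$, $Z'=Z'_{r,t}$ and $n=N-r$. Let $\mathbf 1_{im}=\mathbf 1\{M_i=m\}$ and $\pi_{im}=\mathbb E[\mathbf 1_{im}\mid\mathcal F]$. Terms with $\pi_{im}=0$ are omitted throughout.

*Step 1: The gain of the next packet.* The next index is uniform on $\mathcal J_r$, so

$$g_t(r+1)-g_t(r)=\mathbb E\,\frac1n\sum_{i\in\mathcal J_r}\sum_m\frac{\|\operatorname{Cov}(\mathbf 1_{im},Z\mid\mathcal F)\|^2}{\pi_{im}}.\tag{8}$$

Let $R_{r,t}$ be the contribution to (8) of the pairs with $\pi_{im}<\varepsilon^2$. Collect the other pairs in a vector $\xi$ with entries $\xi_{im}=(\mathbf 1_{im}-\pi_{im})/\sqrt{n\pi_{im}}$. Define

$$C=\operatorname{Cov}(\xi\mid\mathcal F),\quad\Sigma=\operatorname{Cov}(Z\mid\mathcal F),\quad V=\operatorname{Cov}(\xi,Z\mid\mathcal F),\quad V'=\operatorname{Cov}(\xi,Z'\mid\mathcal F).$$

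Then (8) equals $R_{r,t}+\mathbb E\|V\|_F^2$. Also, $\mathbb E\|V'\|_F^2\le\Delta_{r,t}$.

*Step 2: Splitting the spectrum.* Let $\tau=\varepsilon^2/K_r$, and let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $\tau$.

The vector $(I-\Pi)\xi$ has conditional covariance at most $\tau I$. Applying Cauchy–Schwarz to each coordinate of $Z-Z'$ gives

$$\|(I-\Pi)(V-V')\|_F^2\le\tau\,\mathbb E\big[\|Z-Z'\|^2\mid\mathcal F\big].$$

Using (5) and $(a+a')^2\le(1+\varepsilon)a^2+(2/\varepsilon)a'^2$, we obtain

$$\mathbb E\|(I-\Pi)V\|_F^2\le(1+\varepsilon)\Delta_{r,t}+4\varepsilon .$$

The joint conditional covariance of $(\xi,Z)$ is positive semidefinite. Hence $V=C^{1/2}S\Sigma^{1/2}$ for some $S$ with $\|S\|_{\rm op}\le1$. The matrix $A=S^{\top}\Pi CS$ satisfies $\operatorname{Tr}A\le\operatorname{Tr}(\Pi C)\le\|C\|_F^2/\tau$ and $\|A\|_F\le\|C\|_F$. Therefore

$$\|\Pi V\|_F^2=\operatorname{Tr}A+\operatorname{Tr}\big((\Sigma-I)A\big)\le\frac3{2\tau}\|C\|_F^2+\frac\tau2\|\Sigma-I\|_F^2 .$$

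Together, these bounds give

$$g_t(r+1)-g_t(r)\le(1+\varepsilon)\Delta_{r,t}+4\varepsilon+R_{r,t}+\frac{\varepsilon^2}{2K_r}\mathbb E\|\Sigma-I\|_F^2+\frac{3K_r}{2\varepsilon^2}\mathbb E\|C\|_F^2.\tag{9}$$

We bound the last three terms in turn.

*Step 3: Rare values.* Fix $r$ and condition on $O_r$. By (F3), each $\pi_{im}$ is a continuous martingale $\pi_t$ with

$$(1+t)\,d\langle\pi\rangle_t=\|\operatorname{Cov}(\mathbf 1_{im},Z_t\mid\mathcal F_{r,t})\|^2\,dt .$$

For $\delta>0$, let $f(y)=\int_0^{\varepsilon^2}\frac{(u-y)_+}{u+\delta}\,du$ on $[0,1]$. Then $0\le f\le\varepsilon^2$, $f'$ is Lipschitz, and $f''(y)=\mathbf 1\{y<\varepsilon^2\}/(y+\delta)$ almost everywhere. Itô's formula gives

$$\mathbb E\int_0^\varepsilon\frac{\mathbf 1\{\pi_t<\varepsilon^2\}}{\pi_t+\delta}\,d\langle\pi\rangle_t=2\,\mathbb E[f(\pi_\varepsilon)-f(\pi_0)]\le2\varepsilon^2 .$$

Let $\delta\to0$, sum over $m$, and average over $i$. Since $1+t\le2$, we get $\frac1\varepsilon\int_0^\varepsilon R_{r,t}\,dt\le4L\varepsilon$.

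*Step 4: The posterior covariance.* Let $\Lambda_t=\operatorname{Cov}(X\mid\mathcal F_{r,t})$. Then $\Sigma=(1+t)\Lambda_t$ and $g_t(r)=d-\mathbb E\operatorname{Tr}\Sigma$. Applying (F3) to the coordinates of $X$ gives $\frac d{dt}\mathbb E\operatorname{Tr}\Lambda_t=-\mathbb E\|\Lambda_t\|_F^2$. Hence

$$\frac d{dt}\big[(1+t)g_t(r)\big]=d-2\,\mathbb E\operatorname{Tr}\Sigma+\mathbb E\|\Sigma\|_F^2=\mathbb E\|\Sigma-I\|_F^2 .$$

By (5), the integral of this over $[0,\varepsilon]$ is at most $4K_r$. The corresponding term of (9) therefore has average at most $2\varepsilon$ over $t$.

*Step 5: Pinning.* Now fix $t$ and let

$$\Psi_r=\mathbb E\operatorname*{avg}_{i\in\mathcal J_r}\sum_m\operatorname{Var}(\mathbf 1_{im}\mid\mathcal F_{r,t})\in[0,1].$$

By the law of total variance,

$$\Psi_r-\Psi_{r+1}=\mathbb E\operatorname*{avg}_{i\ne j\in\mathcal J_r}\sum_{m,m'}\frac{\operatorname{Cov}(\mathbf 1_{im},\mathbf 1_{jm'}\mid\mathcal F)^2}{\pi_{jm'}} .$$

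Every entry of $\xi$ has $\pi_{im}\ge\varepsilon^2$. So the blocks of $C$ with $i\ne j$ contribute at most $\varepsilon^{-2}(\Psi_r-\Psi_{r+1})$ to $\mathbb E\|C\|_F^2$.

Each diagonal block of $C$ is $1/n$ times a principal submatrix of the projection $I-\sqrt{\pi_i}\sqrt{\pi_i}^{\top}$, where $\sqrt{\pi_i}=(\sqrt{\pi_{im}})_m$. These blocks contribute at most $L/n\le2L/N$ in total. Therefore

$$\sum_{r<\lfloor N/2\rfloor}\mathbb E\|C_{r,t}\|_F^2\le\varepsilon^{-2}+L .$$

*Step 6: Summing.* Set $\mu_r=3\varepsilon^{-3}\int_0^\varepsilon\mathbb E\|C_{r,t}\|_F^2\,dt$. Step 5 gives $\sum_r\mu_r\le3(L+1)\varepsilon^{-4}$.

In (9), replace $\Delta_{r,t}$ by $\Delta^*(s)$, sum over $r<s$, and average over $t$. With (4) and $g_t(0)\le2K_0$, this gives

$$\frac{g(s)}{1+\varepsilon}\le2K_0+s\big[(1+\varepsilon)\Delta^*(s)+(4L+6)\varepsilon\big]+\frac12\sum_{r<s}K_r\mu_r .$$

Multiply by $1+\varepsilon\le2$, and use $(1+\varepsilon)^2\le1+3\varepsilon$ and $\Delta^*(s)\le2\ln L$. ∎

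## Appendix C: Construction Proofs

We repeatedly use that any estimate $\hat z$ of a centered vector $z$ certifies a gain of at least $\mathbb E[2\langle z,\hat z\rangle-\|\hat z\|^2]$.

### C.1 Proof of Lemma 3.1

Draw a shared uniform orthogonal matrix $R$. Apply the block codes to disjoint blocks of $z=\sqrt d\,Rx$, and permute the packets uniformly at random. In each block, the receiver evaluates the conditional-mean decoder designed for Gaussian input. Let $\hat z$ be the concatenation, with zeros in unused coordinates.

The law of $R^{\top}\hat z$ is invariant under orthogonal maps that fix $x$. Its mean is therefore $\kappa x$, where $\kappa=\mathbb E\langle z,\hat z\rangle/\sqrt d$ depends only on $d$ and $|T|$. When $\kappa>0$, the estimate $\hat x=R^{\top}\hat z/\kappa$ is unbiased, and

$$1+v_d(p)=\frac{d\,\mathbb E\|\hat z\|^2}{(\mathbb E\langle z,\hat z\rangle)^2}.$$

Each block of $z$ converges in total variation to a standard Gaussian and has bounded second moment. Its arrival pattern is independent of $z$ and converges to independent Bernoulli$(p)$ arrivals. The decoders are bounded. Hence $\mathbb E\|\hat z\|^2/d$ and $\mathbb E\langle z,\hat z\rangle/d$ both converge to $\sum_ja_j\Gamma_j(p)>0$. ∎

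### C.2 Proof of Theorem 3.2

By Lemma 3.1, it suffices to treat integer $b\ge2$ and find a block code with one $b$-bit packet per coordinate and gain at least $p\gamma$ per coordinate, for some $\gamma>\gamma_b$. For other $b>1$, we use this code on the $\lceil b\rceil$-bit packets and the Lloyd-Max quantizer on the rest.

**The quantizer.** Let $Q$ be the $b$-bit Lloyd-Max quantizer and $D=1-\gamma_b$ its error. Let $[0,t_1]$ be its first positive cell, with probability $P$ and centroid $q$.

We have $t_1\le1$. Indeed, by the tables of Max (1960), $t_1\approx0.9816$ for $b=2$, and $D<0.035$ for $b\ge3$. In the latter case, $t_1>1$ would force $D\ge2\varphi(1)/12>0.04$. Consequently,

$$P\le0.3414,\qquad q\le0.4599,\qquad\chi:=2\varphi_0q\le0.367.\tag{10}$$

**Moving the threshold.** Give each coordinate $j$ of a block a *shift* $a_j$ that depends only on the other coordinates. For small $\lambda>0$, send

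$$m_j=\begin{cases}q\operatorname{sign}(z_j+\lambda a_j)&|z_j|\le t_1,\\ Q(z_j)&\text{otherwise.}\end{cases}$$

This differs from $Q(z_j)$ only for $z_j$ on one side of zero with $|z_j|\le\lambda|a_j|$. There it lowers $2z_jm_j-m_j^2$ by $4q|z_j|$. Hence

$$\mathbb E[2z_jm_j-m_j^2]\ge\gamma_b-\chi\lambda^2\,\mathbb Ea_j^2.\tag{11}$$

The receiver estimates each received coordinate by $m_j$ and each lost one by zero. For certain masks, it also adds $\lambda cw$ to a *target* coordinate $i$. Here $c$ is a constant and $w$ is a bounded function of the received packets other than $i$.

In our blocks, the target is either lost or has zero shift. Its error before the correction is thus $\zeta=z_i-Q(z_i)\mathbf 1\{i\in T\}$. The correction adds

$$2\lambda c\,\mathbb E[\zeta w]-\lambda^2c^2\,\mathbb Ew^2$$

to the certified gain. At $\lambda=0$, independence gives $\mathbb E[\zeta w]=0$.

Let $\partial_jw$ be the value of $w$ at $m_j=q$ minus its value at $m_j=-q$, with the other packets unshifted. In our blocks, each $|a_j|$ is constant or is a function of linear growth of one unshifted coordinate. The event that two packets change therefore contributes $O(\lambda^2)$ to $\mathbb E[\zeta w]$. For a single change, integrate $z_j$ between $-\lambda a_j$ and $0$. Dominated convergence gives

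$$\mathbb E[\zeta w]=\lambda A+o(\lambda),\qquad A=\varphi_0\sum_{j\in T\setminus\{i\}}\mathbb E[a_j\,\zeta\,\partial_jw].$$

With the best $c$, the correction adds $\lambda^2A^2/\mathbb Ew^2+o(\lambda^2)$, where $\mathbb Ew^2$ is evaluated at $\lambda=0$.

A block has finitely many masks, and its mask is nonempty with probability $O(p)$. So a block of $n$ coordinates satisfies

$$\Gamma(p)\ge p\big[n\gamma_b+\lambda^2F(p)+o(\lambda^2)\big]$$

uniformly in $p$, where $F$ collects the corrections and the losses (11). We compute $F$ for three kinds of blocks.

**Block I.** There are two coordinates, with $a_1=z_2$ and $a_2=0$. If only packet 1 arrives, take target 2 and $w=\operatorname{sign}(m_1)\mathbf 1\{|m_1|=q\}$. Then $A=2\varphi_0$ and $\mathbb Ew^2=2P$, so

$$F_{\rm I}(p)=\frac{1-p}{\pi P}-\chi .$$

**Block II$_k$, for $k\ge2$.** There are $k+1$ coordinates, with $a_j=\prod_{l\ne j}\operatorname{sign}z_l$. If exactly one packet $i$ is lost, take target $i$ and $w=\prod_{l\ne i}\operatorname{sign}m_l$. Then $A=2\varphi_0k\,\mathbb E|z_i|=2k/\pi$, so

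$$F_k(p)=(k+1)\Big[\frac{4k^2}{\pi^2}(1-p)p^{k-1}-\chi\Big].$$

**Block III.** There are coordinates $0,1,\dots,K+1$. Let $a_0=0$, and for $j\ge1$ let

$$a_j=(z_0-Q(z_0))\prod_{l\ge1,\,l\ne j}\operatorname{sign}z_l .$$

If packets $1,\dots,K+1$ all arrive, take target 0 and $w=\prod_{l\ge1}\operatorname{sign}m_l$. Whether or not packet 0 arrives, $\mathbb E[(z_0-Q(z_0))\zeta]=D$. Thus $A=2\varphi_0(K+1)D$, and

$$F_{\rm III}(p)=\frac2\pi(K+1)^2D^2p^K-\chi(K+1)D .$$

**Combining the blocks.** Concatenate I, II$_2$, …, II$_K$ and III. In each, replace $\lambda$ by $\lambda\sqrt\omega$, using the weights

$$\omega_{\rm I}=\pi P,\qquad\omega_k=\frac{\pi^2}{4k^2(k+1)},\qquad\omega_{\rm III}=\frac\pi{2(K+1)^2D^2}.$$

The positive terms of $\sum\omega F$ telescope:

$$(1-p)+\sum_{k=2}^K(1-p)p^{k-1}+p^K=1 .$$

Hence, for every $p$,

$$\sum\omega F(p)\ge1-\chi\Big[\pi P+\frac{\pi^2}4\Big(\frac{\pi^2}6-1\Big)+\frac\pi{2(K+1)D}\Big].$$

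By (10), the first two terms in the bracket sum to less than $2.665$, and $0.367\cdot2.665<0.98$. Fix $K$ so large that the right side is at least $0.01$, and then fix a sufficiently small $\lambda$. The combined block, of some size $n$, has $\Gamma(p)\ge p\,(n\gamma_b+\lambda^2/200)$ for all $p$. ∎

### C.3 Proof of Theorem 3.3

The Gaussian rate-distortion bound gives $g(N)\le d(1-4^{-b-o(1)})$. By (3) at $p=1$, $\gamma_b^*\le1-4^{-b}$. For the other direction, fix a small $\delta>0$. We mix two block codes.

**An accurate block.** Take $n\ge3$ coordinates. Packet $j$ spends $\ell$ bits to locate $z_j$ among $2^\ell$ equiprobable intervals. The error $D_\ell$ of this scalar quantizer tends to zero as $\ell\to\infty$. The other $n(b-\ell)$ bits encode $z$ with an optimal vector quantizer for its conditional law given the intervals.

For any density $f$, Jensen's inequality gives $\|f\|_{n/(n+2)}\le\mathbb E_f[f^{-2/n}]$. Our conditional densities equal $2^{n\ell}\prod_j\varphi(z_j)$ on their boxes. Their norms therefore average at most

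$$4^{-\ell}\big(\mathbb E\,\varphi(z_1)^{-2/n}\big)^n=4^{-\ell}\,2\pi(1-2/n)^{-n/2}.$$

By (F4), the error $D$ per coordinate when all packets arrive satisfies

$$\limsup_{b\to\infty}4^bD\le\frac{J_n}n\,2\pi(1-2/n)^{-n/2}.$$

The right side tends to 1 as $n\to\infty$ and does not depend on $\ell$. Fix $n$ so that it is below $1+\delta$.

If any packet is lost, the receiver uses only the intervals it received. The gain per coordinate is then at least

$$p^n(1-D)+(p-p^n)(1-D_\ell)\ge p\big[1-D-n(1-p)D_\ell\big].$$

**A redundant block.** Take two coordinates. Each packet holds the $(b-1)$-bit Lloyd-Max index of its own coordinate and the sign of the other. The gain per coordinate is at least $p\big[\gamma_{b-1}+\frac2\pi(1-p)\big]$.

**The mixture.** Fix $\ell$ so that $nD_\ell\le2\delta/\pi$, and use redundant blocks on a fraction $\delta$ of the coordinates. The terms containing $1-p$ then have a nonnegative sum. The gain per coordinate is therefore at least $p\,[1-D-\delta(1-\gamma_{b-1})]$ for every $p$.

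By (F4), $1-\gamma_{b-1}=O(4^{-b})$. Lemma 3.1 now gives $\limsup_b4^b(1-\gamma_b^*)\le1+O(\delta)$. ∎

### C.4 Proof of Theorem 3.4

By (2), $e^*(p_0)\le\frac2\pi+\varepsilon+C_2\,\varepsilon^{-4}/\ln(1/p_0)$. Taking $\varepsilon=\min\{1,(\ln(1/p_0))^{-1/5}\}$ proves the upper bound.

For the lower bound, let $n$ be even. Consider the standard basis of $\mathbb R^n$ and the basis obtained by rotating each consecutive pair of axes by $45^\circ$. The sender selects the basis in which $z$ has the larger $\ell_1$ norm. It sends the $n$ signs in that basis, together with $k=\lceil(\ln n)/p_0\rceil$ copies of the bit naming the basis.

The difference of the two norms is a sum of $n/2$ i.i.d. centered, nondegenerate variables with finite fourth moment. Its expected absolute value is thus $\Omega(\sqrt n)$. So the expected larger norm is $m\ge n\sqrt{2/\pi}+c_0\sqrt n$, for an absolute $c_0>0$.

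For $p\ge p_0$, a copy of the basis bit arrives with probability at least $1-1/n$. The receiver then outputs $m/n$ times the received signs in that basis. This certifies

$$\Gamma(p)\ge(1-1/n)\,p\,m^2/n\ge p\,(1-1/n)\big(2n/\pi+c_0\sqrt n\big).$$

Use $\lfloor N/(n+k)\rfloor$ such blocks, which fit because $b\le1$. By Lemma 3.1, for all $p\ge p_0$,

$$e(p)-\frac2\pi\ge\frac{c_0\sqrt n/2-k-1}{n+k}.$$

Take $\sqrt n$ to be about a sufficiently large constant times $\ln(1/p_0)/p_0$. Then $k+1\le c_0\sqrt n/4$, and the right side is $\Omega(1/\sqrt n)=\Omega(p_0/\ln(1/p_0))$. ∎
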